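# Structured matrices and near-best approximants of given rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the singular value decomposition of a matrix of small displacement rank can destroy its structure. We show that the structure can be kept at no cost in rank and at almost no cost in accuracy. Let $A$ have displacement rank $\delta\ge1$ with respect to shift matrices, to unitary matrices, or (for the Sylvester operator) to Hermitian matrices. For every $r$ and every $0<\varepsilon\le 1/2$, there is a matrix of rank at most $r$ and displacement rank $O(\delta\log^2(1/\varepsilon))$ whose error is within a factor $1+\varepsilon$ of the best rank-$r$ error, in all unitarily invariant norms at once. The bound does not depend on the size of $A$, on $r$, or on the singular values. For shift matrices and the Frobenius norm, the order $\delta\log^2(1/\varepsilon)$ cannot be improved. A structured substitute for the truncated pseudo-inverse is also obtained.

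**AMS subject classifications.** 15A09, 15A18, 15A60, 15B05, 65F55.

## 1. Introduction

Many matrices met in signal processing and system identification are simple in two ways. Shift invariance gives them a small displacement rank [10], and a limited number of sources or states makes them close to a matrix of lower rank. The two properties are hard to use together. The best approximant of rank $r$ in every unitarily invariant norm is the truncated singular value decomposition $A_r$ [13]. But even for a tridiagonal Toeplitz matrix of size $n$, the displacement rank of $A_r$ can be proportional to $n$ (Example 5.3).

Comon [7] studied structured matrices that are exactly rank-deficient, and bounded the displacement rank of their pseudo-inverses; see also [9]. He pointed out that the step which comes first in practice was open: to approximate a matrix by one of given rank and given displacement rank. We determine here, up to a constant factor, how much displacement rank must be allowed for this second constraint to cost at most a factor $1+\varepsilon$.

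Most earlier work asks for an approximant that is exactly Toeplitz or Hankel [5, 6]. For infinite Hankel matrices and the spectral norm this costs nothing, by the theorem of Adamyan, Arov and Krein [1]. For finite matrices there is a loss, which can be compensated by a larger rank. Kapralov, Lawrence, Makarov, Musco and Sheth [11] treat positive semidefinite Toeplitz matrices. They reach the Frobenius error $(1+\varepsilon)\|A-A_r\|_F+\eta\|A\|_F$ with a Toeplitz matrix of rank $\tilde O(r\log(1/\eta)/\varepsilon)$. Positive semidefinite Hankel matrices are considered in [12].

If the rank is to be kept and the structure relaxed, two standard tools are available.

- For diagonal displacement matrices, Schur complements inherit the structure. Hence a skeleton approximant has at most twice the displacement rank of $A$. Its Frobenius error can be made optimal within a factor $r+1$ [18].
- If a relative gap $\gamma$ separates $\sigma_r$ from $\sigma_{r+1}$, rational approximation (see [3]) places $A_r$ near a matrix of displacement rank $O(\delta\log(1/\gamma)\log(1/\varepsilon))$. That matrix need not have rank $r$, and $\gamma$ is of order $1/n$ already in the tridiagonal case.

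Our result has neither limitation. The rank is at most $r$, the error is purely relative, and neither a gap nor positivity is assumed. The approximant need not be close to $A_r$.

The proof combines a rational filter of Newman's type [15] with invariant subspaces in an indefinite metric. Such subspaces were used for Hankel operators by Ball and Helton [2] and by Treil and Volberg [17]. The observation that a near-optimal error does not require accurate singular subspaces is familiar from the analysis of Krylov methods [14].

Section 2 gives definitions and elementary properties. Section 3 constructs the kernel of the approximant. The main results are in Section 4, and Section 5 proves the matching lower bound.

## 2. Definitions and first properties

Matrices are complex, and $A^*$ is the conjugate transpose of $A$. Singular values and eigenvalues of Hermitian matrices are listed in decreasing order, and singular values are completed by zeros. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_{\rm ui}$ is any unitarily invariant norm. We use the inequalities of Weyl, Cauchy interlacing and the Ky Fan dominance theorem as stated in [4].

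**Definition 2.1.** Let $Z$ be $m\times m$ and $N$ be $n\times n$. The displacements of an $m\times n$ matrix $A$ are
$$\nabla_{Z,N}A=A-ZAN,\qquad \Delta_{Z,N}A=ZA-AN .$$
One of these operators is fixed. The rank of the displaced matrix is the *displacement rank* $\delta_{Z,N}\{A\}$, or $\delta\{A\}$ for short. Put
$$\kappa_u=\operatorname{rank}(I-ZZ^*)+\operatorname{rank}(I-NN^*),\qquad \kappa_h=\operatorname{rank}(Z-Z^*)+\operatorname{rank}(N-N^*).$$
We set $\kappa=\kappa_u$ for $\nabla$, and $\kappa=\min(\kappa_u,\kappa_h)$ for $\Delta$.

**Example 2.2.** Let $S$ be the lower shift matrix. Toeplitz and Hankel matrices have $\delta\le2$ for suitable $Z,N\in\{S,S^*\}$, and then $\kappa=2$. With $p\times p$ blocks, both numbers are multiplied by $p$. Toeplitz-plus-Hankel matrices have $\delta\le4$ for $\Delta$ with $Z=N=S+S^*$, and then $\kappa=0$. Cauchy and Loewner matrices have $\kappa=0$ when all their nodes are real, or all lie on the unit circle.

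Every case reduces to a skew-Hermitian one.

**Lemma 2.3.** *There are skew-Hermitian matrices $K$ and $L$ such that, for all $X$ and $Y$ of the appropriate sizes,*
$$|\delta_{Z,N}\{X\}-\operatorname{rank}(KX-XL)|\le\kappa,\qquad |\delta_{N,Z}\{Y\}-\operatorname{rank}(LY-YK)|\le\kappa .$$

*Proof.* Write $W^s=(W-W^*)/2$, so that $W-W^s$ has the rank of $W+W^*$. If the operator is $\Delta$ and $\kappa_h<\kappa_u$, take $K=(iZ)^s$ and $L=(iN)^s$.

Otherwise, we may assume that $I+Z$ and $I+N$ are invertible. Indeed, for $|\omega|=1$, no rank changes if $(Z,N)$ is replaced by $(\omega Z,\bar\omega N)$ in $\nabla$, or by $(\omega Z,\omega N)$ in $\Delta$. Let $\hat Z=(I+Z)^{-1}(I-Z)$, and define $\hat N$ likewise. Then
$$(I+Z)(\hat ZX+X\hat N)(I+N)=2\nabla_{Z,N}X,$$
$$(I+Z)(\hat ZX-X\hat N)(I+N)=-2\Delta_{Z,N}X,$$
$$(I+Z)(\hat Z+\hat Z^*)(I+Z^*)=2(I-ZZ^*).$$
The same identities hold with $Z$ and $N$ exchanged. Take $K=\hat Z^s$, with $L=-\hat N^s$ for $\nabla$ and $L=\hat N^s$ for $\Delta$. ∎

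If $Z$ and $N$ are shift matrices, then $K$ and $L$ are real. Whenever $K$, $L$ and the data are real, all the subspaces and approximants constructed below can be taken real.

From now on $K$ and $L$ are fixed. For an $n\times n$ matrix $M$, let
$$\rho\{M\}=\operatorname{rank}(LM-ML).$$

**Lemma 2.4.**

1. *Both $\rho\{M_1+M_2\}$ and $\rho\{M_1M_2\}$ are at most $\rho\{M_1\}+\rho\{M_2\}$. If $M$ is invertible, then $\rho\{M^{-1}\}=\rho\{M\}$.*
2. *$\rho\{A^*A\}\le2\operatorname{rank}(KA-AL)$.*
3. *Let $f=f_1/f_2$, where $f_1,f_2$ are polynomials of degree at most $D$ and $f_2(M)$ is invertible. Then $\rho\{f(M)\}\le D\rho\{M\}$.*

*Proof.* Part 1 follows from the product rule for commutators. For part 2, put $G=KA-AL$. Then $LA^*A-A^*AL=G^*A+A^*G$.

Part 3 is the rank identity of [3]. Write
$$f_2(x)f_1(y)-f_1(x)f_2(y)=(y-x)\sum_{0\le i,j<D}b_{ij}x^iy^j .$$
Then
$$f_2(M)\,\big(Lf(M)-f(M)L\big)\,f_2(M)=\sum_{0\le i,j<D}b_{ij}M^i(LM-ML)M^j.$$
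The range of the right side lies in the sum of the $D$ spaces $M^i\operatorname{Im}(LM-ML)$. ∎

**Definition 2.5.** The *defect* of a subspace $\mathcal V$ with orthogonal projector $P$ is
$$\operatorname{def}\mathcal V=\dim(\mathcal V+L\mathcal V)-\dim\mathcal V=\operatorname{rank}\big((I-P)LP\big).$$

**Property 2.6.** *We have $\operatorname{def}\mathcal V^\perp=\operatorname{def}\mathcal V$ and $\rho\{P\}=2\operatorname{def}\mathcal V$. Moreover,*
$$\operatorname{def}(\mathcal V_1+\mathcal V_2)\le\operatorname{def}\mathcal V_1+\operatorname{def}\mathcal V_2,\qquad \operatorname{def}(M\mathcal V)\le\operatorname{def}\mathcal V+\rho\{M\}.$$

*Proof.* The two off-diagonal blocks of $L$ with respect to $\mathcal V\oplus\mathcal V^\perp$ are adjoint up to sign. This gives the equalities. Next, the defect is the least dimension of a space $\mathcal G$ with $L\mathcal V\subset\mathcal V+\mathcal G$. This gives the first inequality. It also gives the second, because $LM\mathcal V\subset M\mathcal V+M\mathcal G+\operatorname{Im}(LM-ML)$. ∎

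## 3. Subspaces of small defect

A subspace is called *$\Phi$-nonnegative* if $x^*\Phi x\ge0$ for all its vectors. Spectral subspaces of a structured Hermitian matrix $\Phi$ may have a large defect. Nonnegative subspaces leave more freedom. The next lemma exploits this through the classical inertia argument [16]; see [8] for invariant semidefinite subspaces in general.

**Lemma 3.1.** *Let $\Phi$ be Hermitian, with at least $j$ nonnegative eigenvalues. There is a $\Phi$-nonnegative subspace of dimension $j$ and defect at most $\rho\{\Phi\}+1$.*

*Proof.* The orthogonal projectors of rank $j$ form a compact set. Semidefiniteness and upper bounds on ranks are preserved in the limit. We may therefore replace $\Phi$ by $\Phi+\eta I$ with $\eta\downarrow0$, and assume that $\Phi$ is invertible with at least $j$ positive eigenvalues.

Put $F=\frac12(L+\Phi^{-1}L\Phi)$. Then $\Phi F$ is skew-Hermitian, and $F-L$ has rank $\rho\{\Phi\}$. For $\alpha>0$, the matrix $F_\alpha=F-\alpha\Phi^{-1}$ satisfies
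$$\Phi F_\alpha+F_\alpha^*\Phi=-2\alpha I .$$
Hence $F_\alpha$ has no eigenvalue on the imaginary axis, and $x^*\Phi x$ decreases strictly along every nonzero solution of $\dot x=F_\alpha x$. It follows that $\Phi$ is positive definite on the stable subspace of $F_\alpha$, and negative definite on the unstable one. These subspaces are complementary, so the stable one has dimension at least $j$.

By the Schur form, the stable subspace contains an $F_\alpha$-invariant subspace of dimension $j$. Over the reals, it contains one of dimension $j$ or $j+1$. In both cases there is an orthogonal projector $P$ of rank $j$ with
$$P\Phi P\succeq0,\qquad \operatorname{rank}\big((I-P)F_\alpha P\big)\le1 .$$
Let $\alpha\downarrow0$ along a sequence for which $P$ converges. The limit satisfies the same relations with $F$. Replacing $F$ by $L$ adds at most $\rho\{\Phi\}$ to the rank. ∎

**Corollary 3.2.** *If a subspace $\mathcal U$ contains a $\Phi$-nonnegative subspace of dimension $j$, then it contains one of dimension $j$ and defect at most $\rho\{\Phi\}+3\operatorname{def}\mathcal U+1$.*

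*Proof.* Let the columns of $U$ be an orthonormal basis of $\mathcal U$. Put $L_1=U^*LU$ and $\Phi_1=U^*\Phi U$. Then $LU=UL_1+R$, where $R$ has rank $\operatorname{def}\mathcal U$, and
$$L_1\Phi_1-\Phi_1L_1=U^*(L\Phi-\Phi L)U+R^*\Phi U+U^*\Phi R .$$
Lemma 3.1, applied to $L_1$ and $\Phi_1$, gives a subspace $\mathcal W$ whose defect under $L_1$ is at most $\rho\{\Phi\}+2\operatorname{def}\mathcal U+1$. The defect of $U\mathcal W$ under $L$ exceeds this by at most $\operatorname{rank}R$. ∎

With $\Phi=\tau I-M$, Lemma 3.1 controls the largest eigenvalue of a compression of $M$. It gives no better bound on the other eigenvalues. The next theorem controls all of them. For $0<\varepsilon\le1$ and an integer $q\ge2$, put
$$a=\lceil\log_2(8q/\varepsilon)\rceil,\qquad b=\lceil\log_9(6/\varepsilon)\rceil. \tag{3.1}$$

**Theorem 3.3.** *Let $M\succeq0$ have eigenvalues $t_1\ge\dots\ge t_n$, and let $0\le r<n$. There is a subspace $\mathcal V$ of dimension $n-r$, with*
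$$\operatorname{def}\mathcal V\le8(ab+1)\rho\{M\}+5,$$
*such that the eigenvalues $\mu_j$ of the compression of $M$ to $\mathcal V$ satisfy*
$$\mu_1\le t_{r+1},\qquad \mu_j\le(1+\varepsilon)\,t_{r+j-\lfloor j/q\rfloor}\quad(1\le j\le n-r). \tag{3.2}$$

The proof needs a rational filter, built as in [15].

**Lemma 3.4.** *Let $h(u)=\prod_{i=0}^{a-1}(2^{-i}+u)^{2b}$ and*
$$\psi(u)=\frac{h(u)}{h(u)+h(-u)} .$$
*For real $u$, the denominator is positive and $\psi(u)\ge0$. Moreover, $\psi(u)\ge1/2$ for $u\ge0$, and $\psi(u)\le\varepsilon/6$ for $-1\le u\le-\varepsilon/(8q)$.*

*Proof.* The polynomials $h(u)$ and $h(-u)$ are nonnegative and have no common zero. For $v\ge0$, each ratio $|2^{-i}-v|/(2^{-i}+v)$ is at most $1$, so $h(-v)\le h(v)$. If $2^{-a}\le v\le1$, then $2^{-i-1}\le v\le2^{-i}$ for some $i<a$. For this $i$ the ratio is at most $1/3$, so $h(-v)\le9^{-b}h(v)$. ∎

*Proof of Theorem 3.3.* Write $k=\rho\{M\}$. If $t_{r+1}=0$, apply Lemma 3.1 to $-M$. Otherwise, scale $M$ so that $t_{r+1}=1+\varepsilon$.

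*Step 1: an interval with few eigenvalues.* Let $c$ be the number of indices $i>r$ with $t_i\ge1$. Divide $[1,1+\varepsilon/3)$ into $q$ half-open intervals of equal length. Together they contain at most $c$ eigenvalues. So one of them, say $[\theta,\theta')$, contains $w\le c/q$ eigenvalues.

Let $r'$ be the number of eigenvalues that are at least $\theta'$. Then $\ell=n-r'-w$ eigenvalues are smaller than $\theta$. The number
$$g=r'+w-r=n-r-\ell$$
counts the indices $i>r$ with $t_i\ge\theta$, so $1\le g\le c$. Let $\Pi$ be the spectral projector of $M$ for $[0,\theta')$.

*Step 2: a subspace for the small eigenvalues.* Define
$$f(t)=t\left(\frac\varepsilon6-\psi\Big(\frac{t-\theta'}{t+\theta'}\Big)\right).$$
This is a quotient of polynomials of degree at most $2ab+1$, and its denominator has no zero in $[0,\infty)$.

For $0\le t\le\theta$ we have $\theta'-t\ge\varepsilon/(3q)$ and $t+\theta'\le8/3$. The argument of $\psi$ then lies in $[-1,-\varepsilon/(8q)]$, so $f(t)\ge0$. Thus $f(M)$ has at least $\ell$ nonnegative eigenvalues. By Lemmas 2.4 and 3.1, there is an $f(M)$-nonnegative subspace $\mathcal V_1$ of dimension $\ell$ and defect
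$$d\le(2ab+1)k+1 .$$

Let $x\in\mathcal V_1$. The inequality $x^*f(M)x\ge0$ and the lower bounds on $\psi$ give
$$\tfrac12\,x^*M(I-\Pi)x\le\tfrac\varepsilon6\,x^*Mx .$$
Since $(1-\varepsilon/3)^{-1}\le1+\varepsilon/2$, we obtain
$$x^*Mx\le(1+\varepsilon/2)\,x^*M\Pi x\qquad(x\in\mathcal V_1). \tag{3.3}$$
The $i$-th eigenvalue of $M\Pi$ is $t_{r'+i}$ for $i\le n-r'$. By (3.3) and interlacing, the eigenvalues $\mu_i'$ of the compression of $M$ to $\mathcal V_1$ satisfy
$$\mu_i'\le(1+\varepsilon/2)\,t_{r'+i}\qquad(1\le i\le\ell). \tag{3.4}$$

*Step 3: completion to dimension $n-r$.* Put $\Phi=t_{r+1}I-M$. For nonzero $x\in\mathcal V_1$, (3.3) gives
$$x^*Mx<(1+\varepsilon/2)(1+\varepsilon/3)\|x\|^2\le(1+\varepsilon)\|x\|^2 .$$
So $\Phi$ is positive definite on $\mathcal V_1$. The whole space is therefore the direct sum of $\mathcal V_1$ and $\mathcal U=(\Phi\mathcal V_1)^\perp$, and these two subspaces are orthogonal for the form $\Phi$. By Property 2.6, $\operatorname{def}\mathcal U\le d+k$.

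The matrix $\Phi$ has at least $n-r$ nonnegative eigenvalues. By Sylvester's law of inertia, its compression to $\mathcal U$ has at least $n-r-\ell=g$. Corollary 3.2 gives a $\Phi$-nonnegative subspace $\mathcal V_2\subset\mathcal U$ of dimension $g$ and defect at most $3d+4k+1$.

Take $\mathcal V=\mathcal V_1+\mathcal V_2$. It has dimension $n-r$, and
$$\operatorname{def}\mathcal V\le4d+4k+1\le8(ab+1)k+5 .$$
It is $\Phi$-nonnegative, so $\mu_1\le t_{r+1}$.

*Step 4: the other eigenvalues.* If $j\le c$, then $t_{r+j}\ge1$, and so
$$\mu_j\le1+\varepsilon\le(1+\varepsilon)t_{r+j}.$$
If $j>c$, then $j>g$. Since $\mathcal V_1$ has codimension $g$ in $\mathcal V$, interlacing and (3.4) give
$$\mu_j\le\mu'_{j-g}\le(1+\varepsilon/2)\,t_{r'+j-g}=(1+\varepsilon/2)\,t_{r+j-w}.$$
Here $w$ is an integer with $w\le c/q\le j/q$, so $w\le\lfloor j/q\rfloor$. Both cases imply (3.2). ∎

## 4. Approximants and inverses of given rank

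By Weyl's inequality, every $B$ of rank at most $r$ satisfies $\sigma_j(A-B)\ge\sigma_{r+j}(A)$ for all $j$. One structured matrix comes close to all these bounds together.

**Theorem 4.1.** *Let $A$ be $m\times n$, let $0\le r<n$ and $0<\varepsilon\le1$, and let $q\ge2$ be an integer. With $a$ and $b$ as in (3.1), there is a matrix $B$ of rank at most $r$ such that*
$$\delta\{B\}\le(32ab+34)(\delta\{A\}+\kappa)+10,$$
$$\|A-B\|=\sigma_{r+1}(A),\qquad \sigma_j(A-B)\le(1+\varepsilon)\,\sigma_{r+j-\l floor j/q\rfloor}(A)\quad(j\ge1).$$

*Proof.* Let $\delta_0=\operatorname{rank}(KA-AL)$, so that $\delta_0\le\delta\{A\}+\kappa$. Apply Theorem 3.3 to $M=A^*A$, for which $\rho\{M\}\le2\delta_0$. Let $P$ be the orthogonal projector onto $\mathcal V$, and put $B=A(I-P)$.

Then $\operatorname{rank}B\le r$. The singular values of $A-B=AP$ are the numbers $\sqrt{\mu_j}$, followed by zeros. So (3.2) and Weyl's inequality give the statements about the error. Finally,
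$$KB-BL=(KA-AL)(I-P)-A(LP-PL).$$
This matrix has rank at most $\delta_0+2\operatorname{def}\mathcal V\le(32ab+33)\delta_0+10$. Lemma 2.3 completes the proof. ∎

In the rest of this section $0<\varepsilon\le1/2$, and
$$D_\varepsilon(\delta)=C\,(\delta+\kappa+1)\log^2(1/\varepsilon),$$
where $C$ is a sufficiently large absolute constant.

**Theorem 4.2.** *For every $A$ and $r$, there is a matrix $B$ with $\operatorname{rank}B\le r$ and $\delta\{B\}\le D_\varepsilon(\delta\{A\})$ such that*
$$\|A-B\|_{\rm ui}\le(1+\varepsilon)\,\|A-A_r\|_{\rm ui}$$
*for all unitarily invariant norms simultaneously.*

*Proof.* We may assume $r<n$. Apply Theorem 4.1 with $\varepsilon/3$ in place of $\varepsilon$, and with $q=\lceil3/\varepsilon\rceil+1$. Then $ab=O(\log^2(1/\varepsilon))$.

Put $\beta=1-1/q$, so that $j-\lfloor j/q\rfloor=\lceil\beta j\rceil$ and $1/\beta\le1+\varepsilon/3$. For any nonincreasing nonnegative sequence $(s_j)$ and any $k$,
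$$\sum_{j=1}^ks_{\lceil\beta j\rceil}\le\int_0^ks_{\lceil\beta x\rceil}\,dx\le\frac1\beta\sum_{j=1}^ks_j. \tag{4.1}$$
Take $s_j=\sigma_{r+j}(A)$. Every Ky Fan norm of $A-B$ is then at most $(1+\varepsilon/3)^2\le1+\varepsilon$ times that of $A-A_r$. The Ky Fan dominance theorem gives the result. ∎

**Example 4.3.** Let $A$ be any real $n\times n$ Toeplitz matrix, and use $\nabla_{S,S^*}$. A matrix of displacement rank $d$ is a sum of $d$ products of a lower and an upper triangular Toeplitz matrix [10]. So $B$ is described by $O(n\log^2(1/\varepsilon))$ real numbers, and it multiplies a vector in $O(n\log n\,\log^2(1/\varepsilon))$ operations. This holds even for $r=n/2$, where the usual factored form needs order $n^2$ numbers.

The problem in [7] concerns a matrix that need not be structured itself. Once the displacement rank is relaxed, its two constraints can be treated separately.

**Corollary 4.4.** *Let $W$ be any matrix, and fix a unitarily invariant norm. Let $d_1$ be the distance from $W$ to the matrices of rank at most $r$, and $d_2$ its distance to those of displacement rank at most $\delta$. Some $B$ with $\operatorname{rank}B\le r$ and $\delta\{B\}\le D_\varepsilon(\delta)$ satisfies*
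$$\|W-B\|_{\rm ui}\le(1+\varepsilon)d_1+(2+\varepsilon)d_2 .$$

*Proof.* The matrices of displacement rank at most $\delta$ form a closed set, so $d_2$ is attained at some $A$. Apply Theorem 4.2 to $A$, and use $\|A-A_r\|_{\rm ui}\le\|A-W_r\|_{\rm ui}\le d_1+d_2$. ∎

For covariance matrices, positivity can be kept as well.

**Corollary 4.5.** *If $A\succeq0$ and the operator is $\nabla_{Z,Z^*}$ or $\Delta_{Z,Z}$, then Theorem 4.2 holds with $0\preceq B\preceq A$.*

*Proof.* In these cases the proof of Lemma 2.3 gives $K=L$. Apply Theorem 3.3 to $M=A$, with the parameters used for Theorem 4.2. Let $P$ be the orthogonal projector onto $\mathcal V$, and let $R=I-P$. For $\eta>0$, put $A_\eta=A+\eta I$ and
$$B_\eta=A_\eta R\,(RA_\eta R+P)^{-1}RA_\eta .$$
This matrix is positive semidefinite and has rank $r$. The difference $A_\eta-B_\eta$ is a Schur complement bordered by zeros, so
$$0\preceq A_\eta-B_\eta\preceq PA_\eta P .$$
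By Lemma 2.4, $\rho\{B_\eta\}\le3\rho\{A\}+5\rho\{P\}$. Let $B$ be a limit point of $B_\eta$ as $\eta\downarrow0$. It obeys the same upper bounds on ranks, and $0\preceq A-B\preceq PAP$. Conclude with (3.2) and (4.1). ∎

We turn to inverses. Suppose $XA$ is a projector of rank $r$, so that $X$ recovers $r$ components of the unknown $x$ from the data $Ax$. For $j\le r$,
$$1\le\sigma_r(XA)\le\sigma_j(X)\,\sigma_{r+1-j}(A).$$
Among all such $X$, the truncated pseudo-inverse $A_r^+$ therefore has the smallest singular values, and it amplifies noise the least. A structured matrix does almost as well.

**Theorem 4.6.** *Let $1\le r\le\operatorname{rank}A$. There is an $n\times m$ matrix $X$ such that $XAX=X$, the matrix $XA$ is an orthogonal projector of rank $r$, and*
$$\delta_{N,Z}\{X\}\le D_\varepsilon(\delta_{Z,N}\{A\}),\qquad \|X\|_{\rm ui}\le(1+\varepsilon)\|A_r^+\|_{\rm ui}$$
*for all unitarily invariant norms.*

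*Proof.* Let $\delta_0$ be as in the proof of Theorem 4.1. For $\eta>0$, put $M=(A^*A+\eta I)^{-1}$, so that $\rho\{M\}\le2\delta_0$. Apply Theorem 3.3 with $n-r$ in place of $r$, and with the parameters used for Theorem 4.2. This gives an orthogonal projector $P_\eta$ of rank $r$.

Put $X_\eta=P_\eta MA^*$. Since $X_\eta X_\eta^*\preceq P_\eta MP_\eta$, (3.2) gives
$$\sigma_j(X_\eta)\le(1+\varepsilon/3)\,\sigma_{\lceil\beta j\rceil}(A_r^+)\qquad(j\le r).$$
By the product rule, $LX_\eta-X_\eta K$ has rank at most $\rho\{P_\eta\}+3\delta_0$. Moreover, $X_\eta A=P_\eta-\eta P_\eta M$, and
$$\|\eta P_\eta M\|^2\le\eta^2\|M\|\,\|P_\eta MP_\eta\|\le\eta/\sigma_r(A)^2 .$$
Let $(X,P)$ be a limit point of $(X_\eta,P_\eta)$ as $\eta\downarrow0$. Then $XA=P$ and $PX=X$. The bounds pass to the limit, and (4.1) and Lemma 2.3 finish the proof. ∎

## 5. Sharpness of the bounds

The factor $\log^2(1/\varepsilon)$ entered through the degree of a filter. We now show that it is needed, even for the Frobenius norm alone.

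**Theorem 5.1.** *Consider the operator $\nabla_{S,S^*}$. For all integers $p,s\ge1$, there are an integer $r$ and a real positive definite tridiagonal matrix $A$, with $\delta\{A\}\le2p$, that have the following property. If $0\le\varepsilon\le e^{-45s}$, $\operatorname{rank}B\le r$ and*
$$\|A-B\|_F\le(1+\varepsilon)\|A-A_r\|_F, \tag{5.1}$$
*then $\delta\{B\}>p(s^2-2)$. For $p=1$, the matrix $A$ is Toeplitz.*

For small $\varepsilon$, the choice $s=\lfloor\ln(1/\varepsilon)/45\rfloor$ matches Theorem 4.2 up to a constant factor, in both $\delta$ and $\varepsilon$. We first locate the kernel of a near-best approximant.

**Lemma 5.2.** *Let $A$ be Hermitian of size $2r$. Suppose that $r$ eigenvalues of $A^2$ are at least $\tau+\gamma$ and the others are at most $\tau-\gamma$, where $\gamma>0$. Let $Q_0$ be the spectral projector for the latter group. Let $B$ have rank at most $r$ and satisfy (5.1) with $0\le\varepsilon\le1$, and let $Q$ be the orthogonal projector onto $\ker B$. If $\|W\|\le1$, then*
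$$\|(I-Q)WQ-(I-Q_0)WQ_0\|_F^2\le12\,\varepsilon r\tau/\gamma .$$

*Proof.* We have $\|A-B\|_F^2\ge\operatorname{tr}(A^2Q)$ and $\|A-A_r\|_F^2=\operatorname{tr}(A^2Q_0)\le r\tau$. Also $\operatorname{tr}Q\ge\operatorname{tr}Q_0$. Hence
$$
\begin{aligned}
3\varepsilon r\tau&\ge\operatorname{tr}\big((A^2-\tau I)(Q-Q_0)\big)\\
&\ge\gamma\operatorname{tr}\big((I-Q_0)Q\big)+\gamma\operatorname{tr}\big(Q_0(I-Q)\big)=\gamma\|Q-Q_0\|_F^2 .
\end{aligned}
$$
The second inequality is read off in an eigenbasis of $A$. The matrix in the statement has Frobenius norm at most $2\|Q-Q_0\|_F$. ∎

*Proof of Theorem 5.1.* Let $n$ be the smallest even integer with $n\ge13se^{2s}$, so that $n\le e^{5s}$. Let $S_n$ be the shift of size $n$, and put
$$T=3I+S_n+S_n^*,\qquad A=T\oplus\dots\oplus T\quad(p\text{ blocks}),\qquad r=pn/2 .$$
Every nonzero entry of $A-SAS^*$ lies in the first row or the first column of one of the $p$ groups of indices. Thus $\delta\{A\}\le2p$.

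*Step 1: a Cauchy submatrix.* The eigenvalues of $T$ are $3+\lambda_i$, with orthonormal eigenvectors $v_i$, where
$$\lambda_i=2\cos\frac{i\pi}{n+1},\qquad v_i(l)=\sqrt{\frac2{n+1}}\,\sin\frac{il\pi}{n+1}.$$
Let $Y$ be the matrix with entries $v_i^*S_nv_j$ for $i\le n/2<j$. We have $TS_n-S_nT=e_1e_1^*-e_ne_n^*$ and $v_i(n)=(-1)^{i+1}v_i(1)$. Therefore
$$(\lambda_i-\lambda_j)\,v_i^*S_nv_j=\big(1-(-1)^{i+j}\big)\,v_i(1)v_j(1).$$
Take odd $i,i'\le n/2$ and $j=n+1-i'$. Then $i+j$ is odd, $\lambda_j=-\lambda_{i'}$ and $v_j(1)=v_{i'}(1)$. So $Y$ contains, up to the order of the columns, the submatrix
$$\left[\frac{2\,v_i(1)\,v_{i'}(1)}{\lambda_i+\lambda_{i'}}\right]_{i,i'\le n/2,\ \ i,i'\text{ odd}}. \tag{5.2}$$

*Step 2: $Y$ has $s^2$ singular values that are not too small.* Consecutive $\lambda_i$ of odd index differ by less than $13/n\le e^{-2s}/s$. They decrease from above $1$ to below $0$. Hence each interval
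$$[e^{-2l/s},\,e^{-(2l-1)/s}],\qquad 1\le l\le s^2,$$
contains one of them, which we call $x_l$. These numbers satisfy $|\ln(x_l/x_{l'})|\ge|l-l'|/s$.

The matrix $\Gamma=[1/(x_l+x_{l'})]$ is positive definite. Cauchy's determinant formula gives
$$(\Gamma^{-1})_{ll}=2x_l\prod_{l'\ne l}\Big(\frac{x_l+x_{l'}}{x_l-x_{l'}}\Big)^2\le2\prod_{\nu\ge1}\coth^4\frac{\nu}{2s}\le2e^{\pi^2s}.$$
The last step uses $\int_0^\infty\ln\coth y\,dy=\pi^2/8$ and the monotonicity of the integrand. It follows that $\|\Gamma^{-1}\|\le2s^2e^{\pi^2s}\le e^{11s}$.

For the selected indices, $v_i(1)^2=\frac2{n+1}(1-\lambda_i^2/4)\ge1/n$. So (5.2) yields
$$\sigma_{s^2}(Y)\ge\frac2n\,e^{-11s}\ge e^{-16s}. \tag{5.3}$$

*Step 3: comparison with $B$.* Let $Q$ be the orthogonal projector onto $\ker B$, and let $z$ be the last coordinate vector. Since $S^*S=I-zz^*$ and $BQ=0$,
$$(B-SBS^*)\,SQ=BSQ+SBzz^*Q .$$
The matrices $B$ and $I-Q$ have the same kernel. Therefore
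$$\operatorname{rank}\big((I-Q)SQ\big)=\operatorname{rank}(BSQ)\le\delta\{B\}+1. \tag{5.4}$$
The matrix $W=S_n\oplus\dots\oplus S_n$ differs from $S$ by rank $p-1$. Thus $(I-Q)WQ$ has rank at most $\delta\{B\}+p$.

Since $|\lambda_i|\ge2/(n+1)$, Lemma 5.2 applies with $\tau=9$ and $\gamma=4/n$. The squared Frobenius distance between $(I-Q)WQ$ and $(I-Q_0)WQ_0$ is then at most
$$14\,\varepsilon pn^2\le14\,pe^{-35s}.$$
The nonzero singular values of $(I-Q_0)WQ_0$ are those of $Y$, each repeated $p$ times. If $\delta\{B\}\le p(s^2-2)$, then (5.3) and the Eckart–Young theorem bound the same squared distance below by $pe^{-32s}$. This would give $e^{3s}\le14$, which is false. ∎

**Example 5.3.** Take $T=3I+S+S^*$ of any even size $n$, and $r=n/2$. The Cauchy matrix (5.2) is invertible and has size $\lceil n/4\rceil$. By (5.4), the truncated decomposition has $\delta\{T_r\}\ge n/4-1$, although $\delta\{T\}=2$.

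**Example 5.4.** If the displacement rank may not increase at all, no bounded error factor is possible. For real $t$ and the operator $\nabla_{S,S^*}$, the matrix
$$A=\begin{pmatrix}1&t\\t&1+t^2\end{pmatrix}$$
has $\delta\{A\}=1$ and $\sigma_2(A)\le1/(1+t^2)$. If $B$ has rank at most one, then $\det(B-SBS^*)=-B_{11}^2$. So $\delta\{B\}\le1$ forces $B_{11}=0$, and then $\|A-B\|\ge1$.

**Example 5.5.** The term $\kappa$ cannot be omitted. With blocks of size $r$, let
$$A=\begin{pmatrix}2I&0\\0&I\end{pmatrix},\qquad N=\begin{pmatrix}0&I\\0&0\end{pmatrix},\qquad Z=2N .$$
Then $\Delta_{Z,N}A=0$. Let $B$ have rank at most $r$ and satisfy (5.1). Since $(\Delta_{Z,N}B)Q=-BNQ$, the matrix $(I-Q)NQ$ has rank at most $\delta\{B\}$. Lemma 5.2, with $W=N$, $\tau=5/2$ and $\gamma=3/2$, gives $\delta\{B\}\ge(1-20\varepsilon)r$.

## 6. Concluding remarks

For matrices close to Toeplitz, a near-best approximant of prescribed rank needs a displacement rank of order $\delta\log^2(1/\varepsilon)$ in the worst case, and this order always suffices. The upper bound holds for every pair $(Z,N)$ with bounded $\kappa$. No effort was made to reduce the constants.

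These are existence results. They do not compute the exact optimum at a fixed displacement rank, and the proof, which uses limits, is not a fast algorithm. Computing a generator of $B$ directly from one of $A$ is the natural next problem.

Two further questions remain. Taking $q>n$ in Theorem 4.1 gives $\sigma_j(A-B)\le(1+\varepsilon)\sigma_{r+j}(A)$ for every $j$, but the displacement rank then depends logarithmically on $n$. We do not know whether this dependence is necessary. Nor do we know whether one subspace, with defect independent of $n$, can serve as the kernel of both $B$ in Theorem 4.2 and $XA$ in Theorem 4.6.
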